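# Reconstructing Graph Neighborhoods: The Optimal Number of Short Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can process a graph node by reading several random walks that start from it. How many walks are needed before the input contains the node's whole $r$-hop neighborhood? For a bounded-degree ball with $n$ nodes, Tang and Chen state that $\Theta(\max(nr,n^2/r^2))$ biased walks of length $\Theta(r)$ suffice. This paper determines the optimal number. We construct, in linear time, a second-order biased walk for which $O((n/r)\log(n/r))$ independent samples of length $2r$ reconstruct any such ball with $n\ge2r$. No walk distribution does better by more than a constant factor on any ball. The construction extends to all degrees and all lengths above $r$. For first-order walks, the worst-case optimum is $\Theta(n\log n/\sqrt r)$. Changing the bias is necessary: every rule that sees only a bounded distance around its trajectory, including the node2vec walk of the earlier statement, can require exponentially many samples.

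## 1 Introduction

Random walks turn a graph into sequences, which makes them a natural interface between graphs and sequence models [1–5]. The pre-trained Transformer of Tang and Chen [1] represents a node by $k$ independent walks of length $\ell$, with each token carrying its distance from that node. Their main theorem [1, Theorem 4.4] supports this design. It states that, in a graph of bounded degree, the input determines a ball of radius $r$ with $n$ nodes when

$$
k=\Theta(\max(nr,\;n^2/r^2)),\qquad \ell=\Theta(r). \tag{1}
$$

The walks used there are the second-order biased walks of node2vec [2].

We ask how far this budget can be lowered. For every $r$, (1) calls for $\Omega(n^{4/3})$ walks and $\Omega(n^{5/3})$ tokens, although the ball has only $O(n)$ edges. *We seek a reconstruction theorem with the smallest possible $k$*, subject to four requirements:

- **R1:** The walks are independent, identically distributed, and start at the root.
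- **R2:** Each walk is a time-homogeneous Markov chain of order at most two, as in node2vec.
- **R3:** The length is $O(r)$, and may be as small as $r+1$.
- **R4:** Every edge is recovered, whatever the shape of the ball.

The obstacle is that a walk near the root cannot tell which direction leads to the rest of the ball. We show that this defeats node2vec: for all parameter values, it needs exponentially many walks on some balls with $n=O(r)$. Statement (1) is therefore false for that walk, and a valid improvement must change the transition probabilities.

We propose two such changes. The *sweep walk* descends to a random part of the ball and traverses that part. The *flow walk* follows edge weights and has no memory. Both meet R1–R4, and both use polynomially fewer walks than (1).

**Table 1.** Number of walks of length $2r$, for bounded degree, constant success probability, and $2\log_2 n\le r\le n/2$.

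| Class of walks | Optimal number of walks | Theorem |
|---|---|---|
| Arbitrary distribution | $\Theta((n/r)\log(n/r))$ on every ball | 4.4, 4.5 |
| Second-order | $\Theta((n/r)\log(n/r))$ on every ball | 4.4, 4.5 |
| First-order | $\Theta(n\log n/\sqrt r)$ in the worst case | 4.6 |
| Local rules, including node2vec | exponential in $r$ on some balls with $n=O(r)$ | 4.7 |

The paper makes three contributions:

- We replace (1) by $k=O((n/r)\log(n/r))$, which gives a nearly linear number of tokens. We remove the degree assumption and prove a matching lower bound for every ball.
- We determine the cost of having no memory. For first-order walks the speed-up is of order $\sqrt r$, compared with $r$ for second-order walks.
- We prove an exponential lower bound, with the best possible base, for all local rules, even those that remember their entire trajectory.

## 2 Related work

Apart from [1], the closest results are those of Kim et al. [3] and Ito et al. [4].

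Kim et al. connect the expressive power of walk-based networks to cover times. They show that restarting at the root with any period of at least $r+1$ makes the cover time of a ball finite. Periodic restarts produce exactly our independent walks, and we find the optimal number of them. The transition rules they use are local, so Theorem 4.7 applies to them.

Ito et al. cover all edges of a bounded-degree graph with $O(\log n)$ random depth-first searches. Each search lists all $n$ nodes, and consecutive entries need not be adjacent. We need no more tokens, up to a constant factor, while using Markovian walks of length $2r$.

Appendix A discusses further work and credits the techniques used in the proofs.

## 3 Methodology

This section fixes the input format and describes the two walks.

### 3.1 Random-walk representation of a ball

Let $G$ be a simple undirected graph with shortest-path distance $\psi$. For a root $u$ and an integer $r\ge1$, the *ball* $\mathcal B=\mathcal B_{u,r}$ is the subgraph induced by $\{v:\psi(u,v)\le r\}$. It has $n\ge2$ nodes and $m$ edges. An *arc* is an edge with a direction.

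The input sequence lists $k$ independent, identically distributed walks of $\ell$ steps from $u$. Each token records a node $v$ and its position $\psi(u,v)$. We write

$$
\ell=r+s
$$

and call the integer $s\ge1$ the *slack*. Positive slack is needed in general, because an edge between two nodes at distance $r$ cannot be crossed in $r$ steps.

The sampler has access to the graph, whereas the model sees only the sequence. Both walks below are built from a breadth-first search (BFS) tree of $\mathcal B$, which also supplies the positions.

### 3.2 Sweep walk

**Unfolding.** Start with a BFS tree rooted at $u$. For each other edge $\{x,y\}$ of $\mathcal B$, choose one endpoint, say $x$, and attach to it a new leaf that is a copy of $y$. The resulting tree $T$ has $m$ edges, and its arcs correspond bijectively to those of $\mathcal B$.

**Segments.** Put $t=\lceil s/2\rceil$. A node of $T$ is *heavy* if it is the root or its subtree has more than $t$ nodes. Otherwise it is *light*. An arc from a node to a heavy child is a *transit arc*.

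Take a depth-first tour $a_1,\dots,a_{2m}$ of $T$ that visits heavy children before light children. Deleting the transit arcs leaves maximal blocks of consecutive arcs, called *runs*. Each run is a concatenation of *moves* of two kinds:

- one arc from a heavy node to its parent;
- the complete round trip from a heavy node through the subtree of one light child.

A move has at most $2t$ arcs, and it begins and ends at heavy nodes. Split each run greedily into *segments*, each containing as many consecutive moves as fit in $2t$ arcs.

**Transitions.** Let $N(x)$ be the number of segments whose starting node lies in the subtree of $x$.

1. Suppose the walk has just entered $x$ by a transit arc, or is starting at $x=u$. It moves to each heavy child $y$ with probability $N(y)/N(x)$. For each segment starting at $x$, it takes that segment's first arc with probability $1/N(x)$.
2. After any non-transit arc $a_i$, it takes $a_{i+1}$, with indices read cyclically.

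The *sweep walk* is the projection of this walk to $\mathcal B$. The previous and current nodes in $\mathcal B$ identify the last arc of $T$, so they determine the law of the next step. Given the ball, the construction takes $O(m)$ time.

### 3.3 Flow walk

A walk without memory cannot distinguish descending from sweeping, so we superimpose the two behaviors. For a probability distribution $\nu$ on the nodes of $\mathcal B$, set

$$
\kappa(v)=\frac1{2n}+\frac{\nu(v)}2,\qquad g=\frac{s}{8m}.
$$

Let $F(y)$ be the $\kappa$-mass of the BFS subtree rooted at $y$. Give each arc of $\mathcal B$ the weight

$$
W(x,y)=\begin{cases}g+F(y)&\text{if $y$ is a BFS child of $x$},\\ g&\text{otherwise.}\end{cases} \tag{2}
$$

The *flow walk* moves from $x$ to $y$ with probability proportional to $W(x,y)$. The term $F$ carries it outward, and the term $g$ makes it diffuse. We choose $\nu$ in Lemma B.3 so that diffusion does not delay the visits to any node by too much.

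## 4 Theoretical analysis

We now state the guarantees and the matching lower bounds. The proofs are in Appendix B. Throughout,

$$
\Lambda(x)=(1+x)\ln(2+x),
$$

and $c>0$ denotes a universal constant. Rescaling $x$ by a constant changes $\Lambda(x)$ by at most a constant factor.

**Definition 4.1.** The sequence *reconstructs* $\mathcal B$ if every edge of $\mathcal B$ occurs as a step of some walk. It *covers* $\mathcal B$ if every node of $\mathcal B$ occurs in it.

In the first case, one reads off $\mathcal B$ by keeping the steps whose endpoints both have position at most $r$. Covering is the weaker requirement.

**Definition 4.2.** A walk is *first-order* if the law of its next node depends only on the current node. It is *second-order* if, after the first step, this law depends only on the previous and current nodes.

**Definition 4.3.** The *$\rho$-view* of a node is the labeled subgraph induced by the nodes within distance $\rho$ of it, together with their positions. A *$\rho$-local rule* chooses each step as a function of the trajectory so far, the $\rho$-views of its nodes, and a random seed. The function is the same for all graphs, but may depend on $n$, $r$ and $\ell$.

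The node2vec walk is 1-local for all values of its parameters $p$ and $q$. Our main theorem is the following.

**Theorem 4.4.** *Let $\mathcal B$ be any ball, let $s\ge1$ and $0<\delta<1$, and put $K=1+6m/s$. If*

$$
k\ge K\ln(K/\delta),
$$

*then $k$ sweep walks of length $r+s$ reconstruct $\mathcal B$ with probability at least $1-\delta$. In particular, for bounded degree and fixed $\delta$, it suffices to take $\ell=2r$ and $k=O(\Lambda(n/r))$.*

Even at length $r+1$, a bounded-degree ball needs only $O(n\log n)$ walks. The next theorem shows that more memory cannot improve Theorem 4.4.

**Theorem 4.5.** *Consider $k$ independent walks of length $\ell=r+s$ from $u$, with an arbitrary common law that may depend on the graph.*

*(a) On every ball, covering with probability at least $1/2$ requires $k\ge c\Lambda(n/\ell)$. Reconstructing with probability at least $1/2$ requires $k\ge c\Lambda(m/\ell)$.*

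*(b) If $2\log_2n\le r\le n/2$, there is a rooted tree of depth $r$, degree at most 3 and at most $n$ nodes on which covering with probability at least $1/2$ requires $k\ge c\Lambda(n/s)$.*

Thus, up to a universal constant, the sweep walk is optimal on every individual ball once $\ell\ge2r$. In the range of (b), it is also worst-case optimal for bounded degree at every slack.

First-order walks also improve on (1), but they cannot match the sweep walk.

**Theorem 4.6.** *Let $s\ge1$, $0<\delta<1$ and $\omega=\max(\sqrt s,\,s/r)$.*

*(a) For any ball, put*

$$
M=1+\frac ms+\min\left(\sqrt{\frac{nm}{s}},\ \frac{3mr}{s}\right).
$$

*Then $k\ge128M\ln(m/\delta)$ flow walks of length $r+s$ reconstruct the ball with probability at least $1-\delta$. For bounded degree, $M=O(1+n/\omega)$.*

*(b) If $2\log_2n\le r\le n/2$, there is a rooted tree of depth $r$, degree at most 3 and at most $n$ nodes on which every first-order walk of length $r+s$ needs $k\ge c\Lambda(n/\omega)$ samples to cover with probability at least $1/2$.*

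For bounded degree and fixed $\delta$, the two bounds agree whenever $\omega\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. At $\ell=2r$ they give $\Theta(n\log n/\sqrt r)$.

Both constructions use subtree sizes, which are not local quantities. The last theorem shows that some nonlocal information is necessary.

**Theorem 4.7.** *Fix integers $d\ge3$ and $\rho\ge1$, and reals $C\ge1$ and $\varepsilon>0$. There is a constant $A$ such that the following holds for all large $r$. For every $\rho$-local rule with $\ell\le Cr$, there are two non-isomorphic balls of radius $r$ and degree at most $d$, on the same $n\le Ar$ nodes, for which*

$$
k\,(d-1)^{-(1-\varepsilon)r}
$$

*bounds both the probability of covering either ball and the total variation distance between the laws of the two sequences. For node2vec, one pair of balls works for all $p$ and $q$.*

On these balls, (1) allows only $k=O(r^2)$ walks. Every decoder then outputs the wrong isomorphism type with probability at least $1/2-o(1)$ on one of them. The argument in [1, Lemma C.4] applies the coupon collector bound as if all leaves of a search tree were equally likely, whereas their probabilities can differ exponentially.

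The base $d-1$ is best possible. A non-backtracking walk of length $r+1$ crosses any given edge of the ball with probability at least $1/(d(d-1)^r)$, by first following a shortest path to its nearer endpoint. Hence $d(d-1)^r\ln(m/\delta)$ such walks always suffice.

## 5 Conclusions

We have determined how many independent short walks are needed to reconstruct a ball. One step of memory and a linear-time computation attain the optimum over all walk distributions. Removing the memory costs a factor of about $\sqrt r$ in the worst case. Restricting the sampler to local information costs an exponential factor.

**Limitations.** The transition probabilities depend on the root. The flow walk's weights come from a fixed-point theorem, and we give no efficient algorithm for them. The bounds in Theorem 4.6 can differ by a logarithmic factor when $\omega\ge n^{1-o(1)}$. Our results concern the information in the sequence and assume that repeated nodes can be recognized. We have not tested the samplers in a trained model.

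# Appendix

## A More related work

**Walk-based models.** Wander [5] is universal with walks of length $n$ and a sufficiently large sampling budget. The experiments in [6] identify edge coverage as the bottleneck in reconstruction from walks.

**Covering and memory.** Cutting a tour into pieces and joining each piece to the root is classical in routing [8]. Related ideas appear in exploration with limited fuel [9]. The trips in those works are coordinated, whereas ours are independent samples of one second-order chain. Steered walks [7] accelerate a single long trajectory using its history. Every first-order chain on a path has quadratic worst-case hitting time [10], and adding memory can give a square-root gain in mixing time [11]. Theorem 4.6 establishes a corresponding gap for many short rooted walks.

**Techniques.** Lemma B.2 adapts the second-moment argument of [12, Theorem 3.3] to coupons with unequal probabilities. Lemma B.3 uses the standard fixed-point proof for variational inequalities [13]. Lemma B.5 is a form of the comparison between a nonreversible chain and its symmetrization [14]. Lemma B.6 uses the Chebyshev polynomial method of [15, 16]. We prove each in the form needed.

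## B Proofs for Section 4

### B.1 Proof of Theorem 4.4

**Lemma B.1.** *There are at most $1+6m/s$ segments, and $N(x)\ge1$ for every heavy node $x$.*

*Proof.* Call a heavy node *terminal* if it has no heavy child. A run begins either at the start of the tour or just after a transit arc. In both cases, the tour is at a heavy node for the first time and its next arc is not a transit arc. Heavy children come first, so this node is terminal. Conversely, the first visit to a terminal node begins a run. Runs therefore correspond bijectively to terminal nodes. The subtree of each heavy node contains a terminal node, which gives $N(x)\ge1$.

If the root is terminal, there is one run. Otherwise the terminal nodes have disjoint subtrees, each containing more than $t$ of the $m$ non-root nodes. In either case there are at most $1+m/t$ runs.

Two consecutive segments of a run have more than $2t$ arcs in total. A run with $\lambda$ arcs and $j$ segments thus satisfies $2t\lfloor j/2\rfloor\le\lambda$, so $j\le1+\lambda/t$. The runs have at most $2m$ arcs altogether. Hence the number of segments is at most $1+3m/t\le1+6m/s$. ∎

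*Proof of Theorem 4.4.* A sweep walk follows transit arcs until it first selects a segment. Consider a segment starting at $x$, and let $u=x_0,\dots,x_j=x$ be the path to $x$ in $T$. This segment is selected with probability

$$
\frac{N(x_1)}{N(x_0)}\cdots\frac{N(x_j)}{N(x_{j-1})}\cdot\frac1{N(x_j)}=\frac1{N(u)}\ge\frac1K.
$$

The leaves added in the unfolding are light, so $j\le r$. The segment contains no transit arc, so the walk then follows it deterministically. Since $2t-1\le s$, the first $r+s$ steps include the whole segment except possibly its last arc.

Suppose every segment is selected by some walk, and consider the edge of $T$ from a node to its child $y$.

- If $y$ is heavy, some segment starts in the subtree of $y$. A walk selecting it crosses the edge while descending.
- If $y$ is light, the edge occurs twice in a single move. Its first occurrence is not the last arc of that segment, so a walk selecting the segment crosses it.

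The sequence therefore reconstructs $\mathcal B$. Some segment is missed with probability at most $Ke^{-k/K}\le\delta$. For degree at most $d$, use $m\le dn/2$. ∎

### B.2 Proof of Theorem 4.5

**Lemma B.2.** *Let $S$ be a random subset of an $N$-element set, where $N\ge1$. Suppose $\mathbb E|S|^2\le\mu^2$ with $\mu\ge1$. If $k$ independent copies of $S$ cover the set with probability at least $1/2$, then $k\ge c\Lambda(N/\mu)$.*

*Proof.* Put $p=\mu/N$. Since $k\ge1$, we may assume that $p$ is below a small universal constant. It suffices to rule out $k\le\ln(1/p)/(16p)$, so suppose this inequality holds.

Write $p_i=\Pr(i\in S)$ and $p_{ij}=\Pr(i,j\in S)$. As $\sum_ip_i\le\mu$, the set $I=\{i:p_i\le2p\}$ has at least $N/2$ elements. Join distinct $i,j\in I$ when $p_{ij}>p^{3/2}$. Since $\sum_{i,j}p_{ij}\le p^2N^2$, this graph has average degree at most $2N\sqrt p$. Also $N\sqrt p\ge\mu\ge1$. Turán's theorem gives an independent set $J$ with

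$$
|J|\ge\frac{N/2}{1+2N\sqrt p}\ge\frac1{6\sqrt p}.
$$

An element $i\in J$ is missed by all copies with probability $q_i=(1-p_i)^k\ge e^{-4pk}\ge p^{1/4}$. Since $(1-2p)^2\ge1/2$, two distinct elements of $J$ are both missed with probability

$$
(1-p_i-p_j+p_{ij})^k\le q_iq_j(1+2p^{3/2})^k.
$$

Let $X=\sum_{i\in J}\mathbf 1\{i\text{ is missed}\}/q_i$, so that $\mathbb EX=|J|$. Chebyshev's inequality gives

$$
\Pr(X=0)\le\frac{\operatorname{Var}X}{|J|^2}\le6p^{1/4}+\exp\!\Big(\tfrac18\sqrt p\,\ln\tfrac1p\Big)-1.
$$

For small $p$ this is less than $1/2$, a contradiction. ∎

Both worst-case bounds use the following tree $U_h$. Assume $2\log_2n\le r\le n/2$, which forces $n\ge16$, and let $1\le h\le r/2$ be an integer. Let $N$ be the largest power of two with $(h+2)N\le n/2$.

Start at $u$ with a path of $r-h-\log_2N\ge0$ edges. Continue with a complete binary tree with $N$ leaves, called *bases*. Attach to each base a *leg*, which is a path of $h$ edges ending at a *tip*. The tree has degree at most 3 and at most $r+(h+2)N\le n$ nodes. All tips have depth $r$, and

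$$
N\ge\frac n{4(h+2)}\ge\frac n{12h}. \tag{3}
$$

*Proof of Theorem 4.5.* One walk contains at most $\ell$ non-root nodes and at most $\ell$ edges. Applying Lemma B.2 to each of these sets, with $\mu=\ell$, proves (a).

For (b), let $S$ be the set of tips of $U_1$ visited by one walk. No tip is reached before time $r$, so $|S|\le s+1$. Apply Lemma B.2 and (3). ∎

### B.3 Proof of Theorem 4.6(a)

The constant $g$ contributes equally to the weights entering and leaving a node. Also, $F$ is a unit flow from $u$ that deposits $\kappa(v)$ at each $v$. We may therefore define

$$
\pi(v):=\kappa(v)+\sum_wW(v,w)=\mathbf 1\{v=u\}+\sum_wW(w,v). \tag{4}
$$

For the analysis, stop the flow walk with probability $\kappa(v)/\pi(v)$ on each visit to $v$, including the visit at time 0. The *stopped walk* $X_0,\dots,X_\zeta$ is an initial part of the flow walk. Its transition matrix is $Q(v,w)=W(v,w)/\pi(v)$, and all row sums of $Q$ are less than 1.

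By (4), $\pi=e_u+\pi Q$, so $\pi=e_u\sum_{j\ge0}Q^j$. Thus $\pi(v)$ is the expected number of visits to $v$, and $W(a)$ is the expected number of traversals of an arc $a$. Define the mean visiting time and the delay of $v$ by

$$
\varphi(v)=\frac1{\pi(v)}\sum_{j\ge0}j\,Q^j(u,v),\qquad D_\nu(v)=\varphi(v)-\psi(u,v)\ge0.
$$

We first choose $\nu$ so that every delay is small.

**Lemma B.3.** *There is a distribution $\nu$ with $D_\nu(v)\le s/2$ for every $v$.*

*Proof.* For any $\nu$, we compute $\mathbb E\zeta$ in two ways. Counting traversals gives

$$
\mathbb E\zeta=\sum_aW(a)=2mg+\sum_v\kappa(v)\psi(u,v).
$$

Summing over the time and place of stopping gives

$$
\mathbb E\zeta=\sum_{v,j}j\,Q^j(u,v)\frac{\kappa(v)}{\pi(v)}=\sum_v\kappa(v)\varphi(v).
$$

Hence $\langle\kappa,D_\nu\rangle=2mg=s/4$.

Since $\sum_jjQ^j=Q(I-Q)^{-2}$, the vector $D_\nu$ is continuous in $\nu$. Let $\Pi$ be the Euclidean projection onto the probability simplex. By Brouwer's theorem, the map $\nu\mapsto\Pi(\nu+D_\nu)$ has a fixed point $\nu$. The optimality condition for the projection gives $\langle\nu'-\nu,D_\nu\rangle\le0$ for every distribution $\nu'$. Taking point masses for $\nu'$, and using $\nu\le2\kappa$ and $D_\nu\ge0$, we obtain

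$$
\max_vD_\nu(v)\le\langle\nu,D_\nu\rangle\le2\langle\kappa,D_\nu\rangle=s/2. \qquad∎
$$

Fix this $\nu$ and an arc $a=(x,y)$. Let $\tau$ be the first $j$ with $(X_{j-1},X_j)=a$, and put $\tau=\infty$ if the stopped walk never traverses $a$.

**Lemma B.4.** $\Pr(\tau\le r+s\mid\tau<\infty)\ge1/2$.

*Proof.* Let $Z$ be the number of traversals of $a$, so $\mathbb EZ=W(a)>0$. The sum of their times has expectation

$$
\sum_j(j+1)Q^j(u,x)Q(x,y)=W(a)(\varphi(x)+1).
$$

On $\{\tau<\infty\}$, this sum is at least $\tau Z$. Conditionally on that event, $Z$ and $\tau$ are independent by the strong Markov property. Therefore

$$
\mathbb E[\tau\mid\tau<\infty]\,W(a)\le W(a)(\varphi(x)+1).
$$

The nonnegative integer $\tau-\psi(u,x)-1$ thus has conditional mean at most $D_\nu(x)\le s/2$. By Markov's inequality, it is at most $s-1$ with conditional probability at least $1/2$. Finally, $\psi(u,x)\le r$. ∎

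It remains to bound the probability that $a$ is traversed at all.

**Lemma B.5.** *For every integer $1\le t\le n$,*

$$
\Pr(\tau<\infty)\ge\min\left(\frac t{16n},\ \frac g{8\min(t,2r+1)}\right).
$$

*Proof.* Let $\eta(v)$ be the probability that the stopped walk, started at $v$, traverses $a$. Assign a value $V$ to its first action: $0$ if it stops, $1$ if it takes $a$, and $\eta(w)$ if it takes another arc $(v,w)$. Then $\mathbb E_vV=\eta(v)$. For $i=1,2$, equation (4) gives

$$
\sum_v\pi(v)\big(\mathbb E_vV^i-\eta(v)^i\big)=W(a)\big(1-\eta(y)^i\big)-\eta(u)^i. \tag{5}
$$

For $i=1$ the left side vanishes, so $\eta(u)=W(a)(1-\eta(y))$. For $i=2$ the left side is $\sum_v\pi(v)\operatorname{Var}_vV$, which equals

$$
\mathcal E=W(a)(1-\eta(x))^2+\sum_{(v,w)\ne a}W(v,w)(\eta(v)-\eta(w))^2+\sum_v\kappa(v)\eta(v)^2.
$$

Thus (5) yields $\mathcal E\le2W(a)(1-\eta(y))=2\eta(u)$.

Consider the first $t$ nodes reached by a BFS of $\mathcal B$ from $x$. If $\eta\ge1/2$ on all of them, the last sum gives $\mathcal E\ge t/(8n)$.

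Otherwise, there is a simple path $x=v_0,\dots,v_j$ with $\eta(v_j)<1/2$ and $j\le\min(t-1,2r)$. Each edge of this path has an arc different from $a$, and every arc has weight at least $g$. By Cauchy–Schwarz,

$$
\mathcal E\ge g\Big[(1-\eta(v_0))^2+\sum_{i<j}(\eta(v_i)-\eta(v_{i+1}))^2\Big]\ge\frac g{4(j+1)}.
$$

In both cases, the claim follows from $\Pr(\tau<\infty)=\eta(u)\ge\mathcal E/2$. ∎

*Proof of Theorem 4.6(a).* Let $\beta$ be the probability that a flow walk traverses $a$ within $r+s$ steps. Lemmas B.4 and B.5 give, for every $1\le t\le n$,

$$
\frac1\beta\le128\max\left(\frac nt,\ \frac ms\min(t,2r+1)\right).
$$

With $t=\min(n,\lceil\sqrt{sn/m}\rceil)$, the maximum is at most $1+m/s+\sqrt{nm/s}$. With $t=n$, it is at most $1+3mr/s$. Hence $\beta\ge1/(128M)$, and some edge is missed with probability at most $me^{-k/(128M)}\le\delta$.

For bounded degree, $m=O(n)$ and $\omega\le s$, so $M=O(1+n/\omega)$. ∎

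### B.4 Proof of Theorem 4.6(b)

We show that, whatever its transition probabilities, a first-order walk completes round trips along legs of length $h$ at rate $O(1/h^2)$.

**Lemma B.6.** *Consider a first-order walk on the path $0,1,\dots,h$ in which every arc has positive probability. Start it at $0$. Let $\xi$ be its first return time and $E$ the event that it visits $h$ before returning. For $\theta>0$ and $z=1/\cosh\theta$,*

$$
\mathbb E[z^\xi\mathbf 1_E]\le\frac{\mathbb E[1-z^\xi]}{\sinh^2(h\theta)}.
$$

*Proof.* The transition matrix $P$ is reversible. Hence it is conjugate, by a positive diagonal matrix, to a symmetric tridiagonal matrix $\hat P$ with spectrum in $[-1,1]$. Put $\Gamma=(I-zP)^{-1}$ and $R=(I-z\hat P)^{-1}$. The matrix $R$ is positive definite.

Let $\chi$ be the time needed to reach $h$ and then return to $0$. The hitting time of $j$ from $i$ has generating function $\Gamma_{ij}/\Gamma_{jj}$, so

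$$
\mathbb Ez^\chi=\frac{\Gamma_{0h}\Gamma_{h0}}{\Gamma_{hh}\Gamma_{00}}=\frac{R_{0h}^2}{R_{00}R_{hh}}.
$$

Let $f$ be the Chebyshev polynomial of the first kind of degree $h$, divided by $\cosh(h\theta)$. Then $f(1/z)=1$, and $|f|\le1/\cosh(h\theta)$ on $[-1,1]$. The quotient $(1-f(\lambda))/(1-z\lambda)$ is a polynomial of degree less than $h$. Its value at $\hat P$ therefore has zero $(0,h)$ entry. It follows that

$$
|R_{0h}|=|(f(\hat P)R)_{0h}|=\big|\langle R^{1/2}e_0,\,f(\hat P)R^{1/2}e_h\rangle\big|\le\frac{\sqrt{R_{00}R_{hh}}}{\cosh(h\theta)}.
$$

So $\mathbb Ez^\chi\le1/\cosh^2(h\theta)$.

Put $\alpha=\mathbb E[z^\xi\mathbf 1_E]$ and $\beta=\mathbb E[z^\xi\mathbf 1_{E^c}]$. Splitting the walk at its returns to $0$ gives $\mathbb Ez^\chi=\alpha/(1-\beta)$. Thus $\alpha\cosh^2(h\theta)\le1-\beta$, which rearranges to $\alpha\sinh^2(h\theta)\le1-\alpha-\beta$. ∎

**Lemma B.7.** *Let $S$ be the set of tips of $U_h$ visited by a first-order walk of length $r+s$ from $u$. Then*

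$$
\mathbb E|S|^2\le2(1+\mu_0)^2,\qquad\text{where }\mu_0=\frac{e(s+h)}{2h^2}.
$$

*Proof.* The left side is continuous in the transition probabilities, so we may assume that every arc has positive probability. An *excursion* begins with a step from a base into its leg and ends at the next visit to that base. It is *full* if it reaches the tip.

Put $L=s+h$, $\theta=\sqrt{2/L}$ and $z=1/\cosh\theta$. Start the walk at any node, and let $Y$ count the full excursions contained in the time interval $[0,L]$. Write $[\sigma_j,\sigma_j+\xi_j]$ for the time interval of the $j$th excursion. Conditionally on the past through its first step, each excursion satisfies Lemma B.6. Hence

$$
z^L\,\mathbb EY\le\mathbb E\sum_jz^{\sigma_j+\xi_j}\mathbf 1\{j\text{ is full}\}\le\frac{\mathbb E\sum_j(z^{\sigma_j}-z^{\sigma_j+\xi_j})}{\sinh^2(h\theta)}\le\frac1{h^2\theta^2}.
$$

The last step uses $\sigma_{j+1}\ge\sigma_j+\xi_j$ and $\sinh(h\theta)\ge h\theta$. Since $z^{-L}\le e^{L\theta^2/2}=e$, we get $\mathbb EY\le\mu_0$ for every starting node.

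Applying this bound again at the end of each full excursion gives $\mathbb E\binom Y2\le\mu_0^2$. Therefore

$$
\mathbb E(1+Y)^2\le1+3\mu_0+2\mu_0^2\le2(1+\mu_0)^2.
$$

A walk from $u$ cannot begin an excursion before time $r-h$, and at that time $L$ steps remain. At most one excursion is unfinished when the walk ends. Counting $Y$ from time $r-h$, we therefore have $|S|\le1+Y$. ∎

*Proof of Theorem 4.6(b).* Use $U_h$ with $h=\min(\lceil\sqrt s\rceil,\lfloor r/2\rfloor)$. Then $h\le s$, $h^2\le4s$ and $s/h\le3\omega$. Consequently,

$$
\sqrt2(1+\mu_0)\le\sqrt2(4+e)\frac s{h^2}\le\frac{10s}{h^2}=:\mu.
$$

By (3), $N/\mu\ge nh/(120s)\ge n/(360\omega)$. Lemmas B.7 and B.2 now give the claim. ∎

### B.5 Proof of Theorem 4.7

Put $b=d-1$. Choose an integer $H>\rho$ with $(H+1)^{C/H}\le b^{\varepsilon/2}$, and set $L=H-1+\rho$. Let $\mathbb T$ be the complete $b$-ary tree of depth $r>\rho$, with root $u$ and fixed node labels.

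For a leaf $\sigma$, call the path from $u$ to $\sigma$ the *spine*. Let $T_\sigma$ be the subtree of nodes within distance $L$ of the spine. It has degree at most $d$ and at most $rb^L+1$ nodes. Let $v_\sigma$ be the spine node of depth $r-\rho$.

**Lemma B.8.** *For every $\rho$-local rule, there is a leaf $\sigma$ such that a walk of length $\ell$ on $T_\sigma$ visits $v_\sigma$ with probability at most*

$$
\gamma=(\ell+1)\,b^{\rho-r}\,(H+1)^{\lceil\ell/H\rceil}.
$$

*Proof.* Call each component of $T_\sigma$ minus the spine a *branch*. A branch is determined by its top node: it consists of that node and its descendants in $\mathbb T$ at most $L-1$ levels below it. There are two cases for the view of a node.

- If the node is at distance less than $H$ from the spine, its view is the same as in $\mathbb T$.
- Otherwise its view lies inside its branch, and is determined by the node and the top of that branch.

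Say that an *alarm* occurs when the walk first reaches distance $H$ from the spine within a given branch. At that moment, the top of the branch is the ancestor $H-1$ levels above the current node. Moving between branches requires passing through the spine, so any two alarms are at least $H$ steps apart. Dividing $\{1,\dots,\ell\}$ into blocks of length $H$ shows that there are at most $(H+1)^{\lceil\ell/H\rceil}$ possible sets of alarm times.

Fix the random seed. We claim that the set of alarm times determines the trajectory, without knowledge of $\sigma$. Suppose the trajectory is known up to the current time. The alarms so far then identify a list of branch tops. If the current node is at least $H-1$ levels below a listed top, its view is determined by that top. Otherwise it is at distance less than $H$ from the spine, and its view is the one in $\mathbb T$. In either case the next step is determined, and the claim follows by induction.

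As $\sigma$ varies, at most $(H+1)^{\lceil\ell/H\rceil}$ trajectories therefore occur. Each contains at most $\ell+1$ nodes of depth $r-\rho$, and each such node equals $v_\sigma$ for exactly $b^\rho$ leaves $\sigma$. So the walk visits $v_\sigma$ for at most a fraction $\gamma$ of the $b^r$ leaves. Averaging over the seed proves the lemma. ∎

*Proof of Theorem 4.7.* Take $\sigma$ from Lemma B.8. Form $T'_\sigma$ from $T_\sigma$ by adding an edge between $\sigma$ and one of its siblings. The two graphs have the same nodes and positions, and both have degree at most $d$. Each equals its own ball of radius $r$ about $u$. They are not isomorphic, because only one is a tree. We may take $A=b^L+1$.

Until a walk visits $v_\sigma$, it stays at distance greater than $\rho$ from both endpoints of the added edge. Its views in the two graphs are then identical. Run the $k$ walks on both graphs with the same seeds. With probability at least $1-k\gamma$, none visits $v_\sigma$, and in that case the two sequences coincide and both omit $\sigma$. By the choice of $H$,

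$$
\gamma\le(Cr+1)(H+1)\,b^{\rho}\,b^{-(1-\varepsilon/2)r}\le b^{-(1-\varepsilon)r}
$$

for all large $r$. This proves both bounds.

Finally, the triples $(T_\sigma,u,v_\sigma)$ are all isomorphic, and node2vec does not depend on node labels. Its probability of visiting $v_\sigma$ is therefore the same for every $\sigma$. Hence any fixed $\sigma$ works for all $p$ and $q$. ∎
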